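# Mediation Through Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sender who can query a simulator of the receiver a limited number of times, as in the model of Harris, Immorlica, Lucier and Slivkins, but who has no commitment power. We show that the simulator can replace a trusted mediator. Suppose there are at least three states and the receiver's type is smoothly distributed. For every sufficiently large finite budget, four cheap-talk messages implement, in approximate equilibrium, any outcome available to a mediator tailored to the receiver's behavior. No third party, correlation device or computational assumption is used. As uncertainty about the receiver vanishes, the attainable outcomes are exactly the communication equilibria, and polynomially many queries suffice. The limit on queries is essential: in some games the sender earns almost 1 with a large finite budget, and almost 0 both with no queries and with complete knowledge of the receiver.

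## 1 Introduction

An informed sender can influence a decision only as far as she is believed. Bayesian persuasion (Kamenica and Gentzkow, 2011) assumes that she can commit to a messaging policy, while cheap talk (Crawford and Sobel, 1982) assumes that she cannot. Between the two lies *mediation* (Myerson, 1982; Forges, 1986), where the sender reports privately to a trusted party, which gives the receiver a randomized recommendation. When reports cannot be verified, no communication procedure does better. Two players generally cannot reproduce a mediator by talking to each other, however long they talk.

Harris, Immorlica, Lucier and Slivkins (2023) introduced information design with a *simulation oracle*, which tells the sender how the receiver would respond to a hypothetical message. They compute near-optimal querying policies for persuasion with binary actions and ordered types. Their sender can commit, so the oracle serves only to inform her, and full knowledge of the receiver is the best she can hope for. They leave open what such an oracle does in cheap talk. We show that it does something of a different kind there: a *bounded* number of queries makes the sender credible.

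**Our model and results.** We keep their oracle and their timing, with all queries made before any communication, and we remove commitment. The receiver sees neither the queries nor the answers. The players exchange four unverifiable messages, and then the receiver acts. Both players are computationally unbounded. We allow any finite action set, arbitrary bounded utilities, and any finite number $d\ge3$ of states.

- **Simulation replaces the mediator** (Theorem 3.1). Fix any smooth prior over receiver types and any assignment of communication equilibria to receiver behaviors. For every $\epsilon>0$ and every large enough budget, this assignment is implemented up to $\epsilon$ in an $\epsilon$-equilibrium.
- **An exact characterization** (Theorem 4.1). Perturb a known receiver's utility by noise of size $\delta$. The limiting outcomes are exactly the communication equilibria, and $\mathrm{poly}(1/\epsilon)+O(\log(1/\delta))$ queries suffice. The sender's optimal value is therefore given by a linear program.
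- **A finite budget beats both extremes** (Theorem 4.2). With three states, three actions and payoffs in $[0,1]$, a finite budget can be worth almost 1 while ignorance and full knowledge are both worth almost 0.

The idea is to use the low-order digits of the receiver's type as a secret key. With three or more states, queries can measure linear functions of a $(d-1)$-dimensional parameter. The sender spends her budget measuring one secret linear function very precisely, and she cannot afford to learn the whole parameter to that precision. The receiver can therefore encrypt his random choices so that she cannot read them. Her one measurement lets her compute on those choices without revealing what she computed. We pack many simulated runs of the mediator into this one computation, and the receiver audits a random number of them.

### 1.1 Additional Related Work

**Cheap Talk and Mediation.** Aumann and Hart (2003) characterize what long unmediated conversations achieve. Gains from mediation are studied by Goltsman et al. (2009), Salamanca (2021), and Corrao and Dai (2023). Our separating example uses the countervailing incentives identified in the last paper, and its upper bound adapts an argument of Lipnowski and Ravid (2020). Without an oracle, the sender-optimal equilibrium of one-message cheap talk is NP-hard to approximate (Babichenko et al., 2024).

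**Replacing a Mediator.** Earlier constructions use additional players (Forges, 1990; Bárány, 1992; Gerardi, 2004; recently arXiv:2612.44555), a correlation device (Forges, 1985; Vida and Forges, 2013), or computational limits (Dodis, Halevi and Rabin, 2000; Urbano and Vila, 2002). In the uniform-quadratic game, a noisy channel attains the optimal mediated payoff (Blume, Board and Kawamura, 2007). In our setting the only correlation between the players is what the sender covertly chooses to acquire. Our last message, in which she points to a sample that matches her state, follows Forges (1985).

**Bounded-Storage Cryptography.** Our techniques are closest to oblivious transfer with bounded storage (Maurer, 1992; Cachin, Crépeau and Marcil, 1998), especially the homomorphic scheme of Guan and Zhandry (2019). Those protocols start from a long random broadcast. We have only a type of fixed dimension, read through threshold queries, and we use a single measurement of it. We also borrow homomorphic table lookup (Aiello, Ishai and Reingold, 2001), noise flooding (Gentry, 2009), and random audits (Aumann and Lindell, 2007). That oblivious transfer can replace a trusted party goes back to Kilian (1988).

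**Simulation in Other Games.** Kovařík, Oesterheld and Conitzer (2023) show that simulating an opponent's *strategy* can create trust. Our oracle reveals only best responses to hypothetical messages, and it is the simulating player who becomes credible.

## 2 Setting and Background

There is a set $\Omega$ of $d\ge3$ states and a set $\mathcal A$ of $n\ge2$ actions. The state $\omega$ and the receiver's type $s$, which lies in a standard Borel space, are drawn from a commonly known joint prior $F$. Write $\mu_s(\omega)=\Pr[\omega\mid s]$. The utilities $u_S(\omega,a)$ and $u_R(\omega,s,a)$ lie in $[0,1]$. The *payoff vectors* of type $s$ are
$$z_s^a=\big(\mu_s(\omega)\,u_R(\omega,s,a)\big)_{\omega\in\Omega}\in\mathbb R^d,\qquad a\in\mathcal A .$$
They are in *general position* if any $d+1$ or fewer of them are affinely independent.

**Assumption 2.1 (Smooth Types).** The payoff vectors are almost surely in general position. For all $a\ne a'$, the direction of $z_s^a-z_s^{a'}$ has a density on the unit sphere.

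This covers two leading cases. With *private utilities*, $s$ is independent of $\omega$, every state has positive probability, and the receiver's utility matrix has a density. With *private beliefs*, all types share a generic utility function and $\mu_s$ has a density.

**Querying the Oracle.** A query of Harris et al. is a messaging policy $\sigma$ together with a message $m$. It matters only through the vector $(\sigma(m\mid\omega))_\omega$, up to scale.

**Definition 2.2 (Simulation Oracle).** Given a nonzero $x\in\mathbb R^d_{\ge0}$, the oracle returns the action $\mathrm{BR}_s(x)$ maximizing $\langle x,z_s^a\rangle$. Ties are broken by a fixed order.

> **Cheap Talk with $K$ Simulation Queries**
> 1. The pair $(\omega,s)$ is drawn, and the receiver sees $s$.
> 2. The sender privately makes up to $K$ adaptive queries, and then sees $\omega$.
> 3. The players alternately send four messages (finite strings), the receiver first.
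> 4. The receiver chooses an action.

A strategy profile is an *$\epsilon$-equilibrium* if neither player can gain more than $\epsilon$ in expectation by deviating. The sender's deviations include changes to her queries.

**Mediators.** A *mediator* is a map $\varphi:\Omega\to\Delta(\mathcal A)$. It is *truthful* if
$$\sum_a\varphi(a\mid\omega)\,u_S(\omega,a)\ \ge\ \sum_a\varphi(a\mid\theta)\,u_S(\omega,a)\qquad\text{for all }\omega,\theta\in\Omega .$$
It is *obedient* for $s$ if $\langle\varphi(a\mid\cdot),\,z_s^a-z_s^{a'}\rangle\ge0$ for all $a,a'$. The mediators with both properties form the polytope $\mathrm{Med}(s)$ of *communication equilibria*.

**Definition 2.3 (Mediation Plan).** A mediation plan assigns to each type a mediator $\varphi_s\in\mathrm{Med}(s)$ that is, almost surely, a measurable function of that type's answers to the rational queries.

In both leading cases, some plan picks the sender's best element of $\mathrm{Med}(s)$ for almost every $s$ (Appendix A.3).

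**Notation.** Let $D=d-1$. Distances between distributions are in total variation, and $O(\cdot)$ hides absolute constants in all proofs. Random draws are uniform and independent unless stated otherwise.

### 2.1 Preliminaries

Queries near a boundary between two actions measure linear functions of the type.

**Definition 2.4 (Gauge).** A *gauge* consists of two distinct actions $a^-,a^+$ and a rational basis $x_0,x_1,\dots,x_D$ of $\mathbb R^d$ such that $x_r$ and $x_r+x_0$ have positive entries for all $r\ge1$. It is *valid* for $s$ if the oracle answers

- $a^-$ at each $x_r$ and $a^+$ at each $x_r+x_0$, for $r\ge1$, and
- $a^-$ or $a^+$ at every rational point in the convex hull of these $2D$ points.

Suppose the gauge is valid for $s$, and let $z=z_s^{a^+}-z_s^{a^-}$. Then $\langle x_r,z\rangle\le0\le\langle x_r+x_0,z\rangle$, and the tie-breaking rule prevents both from being equalities. So $s$ has well-defined *coordinates*
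$$\xi=\big(-\langle x_r,z\rangle/\langle x_0,z\rangle\big)_{r=1}^D\in[0,1]^D .$$
The direction of $z$ and the vector $\xi$ determine each other smoothly. Under Assumption 2.1, $\xi$ therefore has a density on the event that the gauge is valid.

**Lemma 2.5.** *Given a valid gauge and a rational probability vector $\lambda\in\mathbb R^D$, the sender can determine $\langle\lambda,\xi\rangle$ to within $2^{-K}$ using $K$ queries.*

*Proof.* For rational $\tau\in[0,1]$, the query $x=\sum_r\lambda_rx_r+\tau x_0$ satisfies $\langle x,z\rangle=\langle x_0,z\rangle(\tau-\langle\lambda,\xi\rangle)$. Its answer compares $\tau$ with $\langle\lambda,\xi\rangle$, so binary search applies. ∎

**Lemma 2.6.** *Every family $(z^a)$ of payoff vectors in general position has a neighborhood with the following properties.*

*(a) Each query has at most $d$ different answers among the types in the neighborhood.*

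*(b) Unless one action is optimal under $(z^a)$ for every query, a single gauge is valid for all types in the neighborhood.*

*Proof.* (a) Assume $n>d$, and normalize queries to the simplex. No $d+1$ actions tie at any query, since their payoff vectors would lie in a hyperplane. By compactness, the largest of the values $\langle x,z^a\rangle$ exceeds the $(d+1)$-st largest by a uniform margin. Nearby types therefore choose among the top $d$ actions.

(b) The function $\max_a\langle x,z^a\rangle$ is not linear on the open orthant. So two of its linear pieces, belonging to actions $a^-$ and $a^+$, meet along a face of dimension $d-1$. No three payoff vectors are collinear, so no third action is optimal at a generic point $x^*$ of this face. Choose a short rational $x_0$ with $\langle x_0,z^{a^+}-z^{a^-}\rangle>0$. Complete it to a basis with rational points very close to $x^*-x_0/2$. The conditions for validity hold with strict inequalities on a compact set, so they persist for nearby types. ∎

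Locally, then, a query reveals at most $\log_2d$ bits, whereas one more digit of every coordinate takes $d-1$ bits. We need $d\ge3$ so that $d-1>\log_2d$.

## 3 Equilibrium Construction

**Theorem 3.1.** *Under Assumption 2.1, for every mediation plan $(\varphi_s)$ and every $\epsilon>0$ there is a $K_0$ such that the following holds for all $K\ge K_0$. Cheap talk with $K$ simulation queries has an $\epsilon$-equilibrium in which the law of $(\omega,s,a)$ is within $\epsilon$ of the law obtained by drawing $a\sim\varphi_s(\cdot\mid\omega)$.*

We first describe a conversation for one mediator and one gauge. We then bound each player's gain from deviating, and finally reduce a general prior to this case.

### 3.1 The Conversation for a Fixed Gauge

Fix a mediator $\varphi$, a gauge, and $\epsilon\in(0,1)$. Set
$$q=\lceil n/\epsilon\rceil,\qquad L=\lceil\epsilon^{-3}\rceil,\qquad J=\lceil dnL^2/\epsilon^2\rceil,\qquad m=LJ .$$
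Let $p_1,\dots,p_m$ be the first $m$ primes above $(qn)^2(m/\epsilon)^4$, and set
$$N=\prod_ip_i,\qquad \kappa=(16q+20d)\log_2N,\qquad V=\lfloor2^KN^{-19}\rfloor,\qquad Q=N^{16}V .$$
By Chebyshev's bound on the primes, $\kappa=\mathrm{poly}(d,n,1/\epsilon)$. Also $N$ exceeds $dq$, $1/\epsilon$ and $12$.

We may assume that all probabilities in $\varphi$ are multiples of $1/q$, since rounding changes the bounds below by $O(\epsilon)$. There is then a function $f:\Omega\times\mathbb Z_q\to\mathcal A$ with $f(\theta,j)\sim\varphi(\cdot\mid\theta)$ for uniform $j$.

A *ticket* is a pair $(\theta,\rho)\in\Omega\times\mathbb Z_q$, and its *$j$-th entry* is $f(\theta,\rho+j)$. The sender prepares $m$ tickets, in $L$ batches of $J$. The first two messages let the receiver read one secretly chosen entry of each ticket. Any ill-formed message is treated as a fixed well-formed one.

> **Algorithm 1: Querying and messaging strategies**
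>
> **Queries.** The sender draws $w\in\{1,\dots,Q\}^D$. Lemma 2.5 with $\lambda=w/\|w\|_1$ gives her a number $y$ with $|y-\langle w,\xi\rangle|\le DQ2^{-K}\le N^{-2}$.
>
> **Message 1 (receiver).** Draw positions $b_1,\dots,b_m\in\mathbb Z_q$. For each $j\in\mathbb Z_q$, let $\beta_j\in\mathbb Z_N$ satisfy $\beta_j\equiv\mathbf 1\{b_i=j\}\pmod{p_i}$ for all $i$. Draw $v_j\in\{1,\dots,V\}^D$ and $e_j\in[0,N^{-16}]$. Send each $v_j$, together with
> $$o_j=\langle v_j,\xi\rangle+\beta_j/N+e_j\bmod1$$
> rounded down to a multiple of $N^{-16}$.
>
> **Message 2 (sender).** Draw tickets $(\theta_i,\rho_i)$, integers $c_j\in\{0,\dots,N^{13}-1\}$, and $e\in[0,\frac1{4N}]$. Draw *codebooks* $C_{ij}:\mathbb Z_{p_i}\to\mathcal A$ uniformly subject to $C_{ij}(c_j\bmod p_i)=f(\theta_i,\rho_i+j)$. Send the codebooks and
> $$w'=w+\sum_jc_jv_j,\qquad y'=y+\sum_jc_jo_j+e\bmod1,$$
> with $y'$ rounded down to a multiple of $N^{-2}$.
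>
> **Message 3 (receiver).** Find the $Z\in\mathbb Z_N$ for which $Z/N$ is nearest to $y'-\langle w',\xi\rangle$ modulo 1. Privately set $a_i=C_{i,b_i}(Z\bmod p_i)$. Draw and send a batch number $\ell\in\{1,\dots,L\}$.
>
> **Message 4 (sender).** Reveal all tickets in the batches before $\ell$. Name a uniformly random ticket $i^*$ of batch $\ell$ with $\theta_{i^*}=\omega$. If there is none, name the first ticket of the batch.
>
> **Action.** If every revealed ticket satisfies $a_i=f(\theta_i,\rho_i+b_i)$, the receiver plays $a_{i^*}$. Otherwise he draws his action from $\varphi(\cdot\mid\theta_0)$, for a fixed state $\theta_0$.

**Proposition 3.2.** *Suppose that the gauge is valid for all types, that $\xi$ has density at most $M$, and that each query has at most $d$ possible answers. Let $K'\ge0$ satisfy*
$$(d-1)K\ \ge\ K'\log_2d+\log_2M+\kappa.\tag{1}$$

*(a) If both players follow Algorithm 1, then for every $(\omega,s)$ the law of the action is within $O(\epsilon)$ of $\varphi(\cdot\mid\omega)$.*

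*(b) If the receiver follows it, a sender with $K'$ queries earns at most $\mathbb E[U(\omega)]+O(\epsilon)$, where $U(\omega)=\max_\theta\sum_a\varphi(a\mid\theta)u_S(\omega,a)$. This holds even if she sees $\omega$ before querying.*

*(c) If the sender follows it, then for every type and every receiver strategy there is a randomized map $G:\mathcal A\to\mathcal A$ with the following property. In each state $\omega$, the law of the action is within $O(\epsilon)$ of that of $G(a)$, where $a\sim\varphi(\cdot\mid\omega)$.*

Since $M\ge1$, condition (1) gives $2^K\ge N^{20}$, and hence $V\ge2^KN^{-20}\ge1$.

*Proof of (a).* Modulo 1, the number $y'-\langle w',\xi\rangle$ equals $\sum_jc_j\beta_j/N$ plus four errors. One is $e\le\frac1{4N}$. The others are the error in $y$, the rounding of $y'$, and a term of size at most $qN^{13}N^{-16}$ coming from the $o_j$. Each of these three is at most $N^{-2}$, so the total is less than $\frac1{2N}$.

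Hence $Z=\sum_jc_j\beta_j\bmod N$. It follows that $Z\equiv c_{b_i}\pmod{p_i}$ and $a_i=f(\theta_i,\rho_i+b_i)$, so the audit succeeds. Except with probability $(1-1/d)^J\le\epsilon$, batch $\ell$ contains a ticket with $\theta_i=\omega$, and then $a_{i^*}\sim\varphi(\cdot\mid\omega)$. ∎

### 3.2 Deviations by the Sender

It suffices to prove Proposition 3.2(b) for a deterministic sender. Let $I$ consist of the state and the answers to her queries. Then $I$ takes at most $d^{K'+1}$ values.

**Lemma 3.3 (The Positions Are Hidden).** *The joint law of $(I,v,o,b)$ is within $\epsilon$ of a law under which $b$ is uniform and independent of $(I,v,o)$.*

*Proof.* We may work with $o$ before rounding. Condition on a value $\iota$ of $I$ that has probability $\pi_\iota>0$. The conditional density $g$ of $\xi$ is at most $M/\pi_\iota$. By Parseval's identity, $\sum_{k\in\mathbb Z^D}|\hat g(k)|^2\le M/\pi_\iota$. Likewise, the density $\chi$ of $(e_j)_j$ satisfies $\sum_{h\in\mathbb Z^q}|\hat\chi(h)|^2=N^{16q}$.

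Given $(\iota,b,v)$, the Fourier coefficient of $o$ at $h\in\mathbb Z^q$ has modulus $|\hat g(\sum_jh_jv_j)|\,|\hat\chi(h)|$. For $h\ne0$, the random vector $\sum_jh_jv_j$ takes each value with probability at most $V^{-D}$. Averaged over $v$, the squared $L^2$ distance between the density of $o$ and the uniform density is therefore at most $N^{16q}M/(\pi_\iota V^D)$.

So replacing $o$ by an independent uniform vector changes the joint law by at most
$$\sum_\iota\sqrt{\pi_\iota}\,\sqrt{N^{16q}M/V^D}\ \le\ \sqrt{d^{K'+1}M\,N^{16q+20D}\,2^{-DK}}\ \le\ \sqrt{dN^{-20}}\ \le\ \epsilon .$$
The middle step uses (1). ∎

A deviating sender's second message need not correspond to any tickets. We therefore analyze the audit with no assumption on how the decoded values $a_i$ depend on $b$.

**Lemma 3.4 (The Audit).** *Fix $\omega$, and fix a fourth message for each value of $\ell$. Let $b$ be uniform, and let $(a_i)$ have any joint law with $b$. If $\ell$ is uniform and independent of both, the sender's expected utility is at most $U(\omega)+2L^{-1/3}$.*

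*Proof.* Write $U=U(\omega)$. For the reply to $\ell$, let $i(\ell)$ be the named ticket, let $T_i^\ell(j)$ be the $j$-th entry claimed for ticket $i$, and let $E_\ell$ be the event that the audit succeeds. A failed audit yields at most $U$ in expectation. So it suffices to show that $\mathbb E\sum_\ell Y_\ell\le2L^{2/3}$, where
$$Y_\ell=\mathbf 1_{E_\ell}\cdot\big(u_S(\omega,a_{i(\ell)})-U\big).$$

For $\ell<k$, let $A_{\ell k}$ be the indicator that $T_i^\ell(b_i)=T_i^k(b_i)$ for all tickets $i$ in batches before $\ell$. Define
$$g_{\ell k}=u_S\big(\omega,T^k_{i(\ell)}(b_{i(\ell)})\big),\qquad S_k=\sum_{\ell<k}A_{\ell k}\,(g_{\ell k}-\mathbb Eg_{\ell k}).$$
Here $A_{\ell k}$ depends only on positions in batches before $\ell$, and $g_{\ell k}$ depends only on a position in batch $\ell$. The terms of $S_k$ are thus martingale differences bounded by 1, and $\mathbb ES_k^2\le L$.

A uniform entry of any ticket has law $\varphi(\cdot\mid\theta)$ for some $\theta$, so $\mathbb Eg_{\ell k}\le U$. On $E_k$ we have $a_i=T_i^k(b_i)$ throughout the batches before $k$. Therefore
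$$\sum_{\ell<k}Y_\ell=\sum_{\ell<k}A_{\ell k}(g_{\ell k}-U)\le S_k\qquad\text{on }E_k .$$

Form a set $R$ by including each of $1,\dots,L$ independently with probability $\gamma=L^{-2/3}$. Let $k^*$ be the largest $k\in R$ for which $E_k$ holds, or $0$ if there is none. Then
$$\mathbb E\sum_{\ell<k^*}Y_\ell\ \le\ \Big(\mathbb E\sum_{k\in R}S_k^2\Big)^{1/2}\le\ L\sqrt\gamma=L^{2/3}.$$
For the remaining terms, scan the indices $\ell$ for which $E_\ell$ holds in decreasing order, and stop at the first one in $R$. The expected number scanned is at most $1/\gamma$. Hence $\mathbb E\sum_{\ell\ge k^*}Y_\ell\le L^{2/3}$. ∎

*Proof of Proposition 3.2(b).* Replace the law of $(I,v,o,b)$ by the one from Lemma 3.3. Keep the conditional law of $(a_i)$ given these variables, defining it arbitrarily where necessary. The sender's utility changes by at most $\epsilon$. Given $(I,v,o)$, the state is fixed, $b$ is uniform, and her fourth message depends only on $\ell$. Lemma 3.4 now applies, and $L^{-1/3}\le\epsilon$. ∎

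### 3.3 Deviations by the Receiver

A deviating receiver can send any first message. The next two lemmas, proved in Appendix A, show that he still reads at most one entry of each ticket.

**Lemma 3.5 (One Linear Form).** *For $t\in\mathbb R^q$ and $\bar c\in\{0,\dots,N-1\}^q$, let*
$$X_{\bar c}=\langle\bar c+Nk,\,t\rangle+e\bmod1,$$
*where $k\in\{0,\dots,N^{12}-1\}^q$ and $e\in[0,\frac1{4N}]$ are uniform. There is an $\alpha\in\mathbb Z^q$, depending only on $t$, such that the laws of $X_{\bar c}$ and $X_{\bar c'}$ are within $O(1/N)$ whenever $\langle\alpha,\bar c\rangle\equiv\langle\alpha,\bar c'\rangle\pmod N$.*

**Lemma 3.6 (One Entry).** *Let $p\ge(qn)^2$ be prime, $\alpha\in\mathbb Z_p^q$ and $T\in\mathcal A^q$. Draw $c\in\mathbb Z_p^q$, and draw $C_j:\mathbb Z_p\to\mathcal A$ uniformly subject to $C_j(c_j)=T_j$. There is an index $j^*$, depending only on $\alpha$, such that the law of $(\langle\alpha,c\rangle,(C_j)_j)$ is within $(qn/\sqrt p)^{1/2}$ of a law that depends on $T$ only through $T_{j^*}$.*

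*Proof of Proposition 3.2(c).* Fix the type and the receiver's random choices. This fixes $\xi$, $v$ and $o$. Let $t_j=o_j-\langle v_j,\xi\rangle$.

**The second message.** We may show the receiver $y'$ before rounding. The message is then equivalent to the codebooks, $w'$, and
$$X=y'-\langle w',\xi\rangle=(y-\langle w,\xi\rangle)+\langle c,t\rangle+e\bmod1 .$$
We modify its law, conditionally on the tickets, in four steps.

1. Delete the term $y-\langle w,\xi\rangle$. This shifts $e$ by at most $N^{-2}$ and costs at most $4/N$.
2. Now $w$ appears only in $w'$. Replace $w'$ by $w$, at a cost of at most $DqN^{13}V/Q\le1/N$.
3. The codebooks depend on $c$ only through $c\bmod N$. By Lemma 3.5, we may generate $X$ from $\langle\alpha,c\rangle\bmod N$ alone, at a cost of $O(1/N)$.
4. By the Chinese remainder theorem, the vectors $c\bmod p_i$ are independent and uniform. Apply Lemma 3.6 to each ticket, at a cost of at most $\epsilon/m$ each.

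The total cost is $O(\epsilon)$. The second message is now generated from the entries $\tilde a_i=f(\theta_i,\rho_i+j_i)$ alone, for some fixed indices $j_i$. The pairs $(\theta_i,\tilde a_i)$ are i.i.d., with $\theta_i$ uniform and $\tilde a_i\sim\varphi(\cdot\mid\theta_i)$. Let $\nu(a)=\frac1d\sum_\theta\varphi(a\mid\theta)$ be the law of $\tilde a_i$.

**The fourth message.** Condition on all the $\tilde a_i$ and on the second message, which fixes $\ell$. The tickets remain independent. So the revealed tickets are independent of $i^*$, and their law does not depend on $\omega$.

Let $n_\ell$ count the tickets in batch $\ell$ with $\theta_i=\omega$, and let $n_{\ell,a}$ count those with $\tilde a_i=a$. For $i$ in this batch, define
$$W(i)=\frac dJ\Pr[\theta_i=\omega\mid\tilde a_i]=\frac{\varphi(\tilde a_i\mid\omega)}{J\,\nu(\tilde a_i)} .$$
The $\ell_1$ distance between $W$ and the conditional law of $i^*$ is at most the conditional expectation of $|1-dn_\ell/J|$.

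Consider instead drawing $a\sim\varphi(\cdot\mid\omega)$ and naming a uniform ticket of the batch with $\tilde a_i=a$, or the first ticket if there is none. The resulting law has $\ell_1$ distance from $W$ at most
$$\sum_{a:\,\nu(a)>0}\varphi(a\mid\omega)\,\Big|1-\frac{n_{\ell,a}}{J\nu(a)}\Big| .$$
Because the receiver chooses $\ell$, we bound both errors by their sums over all $L$ batches. The counts are binomial and $\nu(a)\ge\varphi(a\mid\omega)/d$. The expected total is therefore at most
$$L\Big(\sqrt{d/J}+\sum_a\sqrt{d\,\varphi(a\mid\omega)/J}\Big)\le2L\sqrt{dn/J}\le2\epsilon .$$

After this replacement, the state enters the experiment only through the single draw $a\sim\varphi(\cdot\mid\omega)$. The rest of the experiment defines $G$. ∎

### 3.4 General Priors

*Proof of Theorem 3.1.* It is enough to obtain errors $O(\epsilon)$.

**Agreeing on a mediator and a gauge.** Enumerate the gauges. Let $\Lambda(s)$ be the first one valid for $s$, or $\bot$ if there is none. By Lemma 2.6(b), almost every type with $\Lambda(s)=\bot$ has an action that is optimal for all queries. Differences of payoff vectors almost surely have no zero entries, so this action is strictly dominant and $\varphi_s$ always recommends it.

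Enumerate the rational queries. Partition the types into *cells* according to their answers to the first $K_1$ of them, and let $\bar\varphi$ be the average of $\varphi_s$ over each cell. Both $\varphi_s$ and $\Lambda(s)$ are measurable functions of the full list of answers. By martingale convergence, we can choose $K_1$ and a label $\bar\Lambda$ for each cell so that
$$\Pr[\bar\Lambda\ne\Lambda(s)]\le\epsilon,\qquad\mathbb E[\Delta_s]\le\epsilon,\quad\text{where }\Delta_s=\max_\omega\|\bar\varphi(\cdot\mid\omega)-\varphi_s(\cdot\mid\omega)\|_1 .$$
Each $\bar\varphi$ is truthful, because the truthfulness constraints are linear and do not involve $s$. Call a type *good* if $\bar\Lambda=\Lambda(s)$.

**Strategies.** The sender makes the first $K_1$ queries, after which both players know the cell.

- If $\bar\Lambda$ is a gauge, they run Algorithm 1 with this gauge, the mediator $\bar\varphi$, and budget $K-K_1$. Play at types for which the gauge is invalid is completed arbitrarily.
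- If $\bar\Lambda=\bot$, the receiver ignores the messages and best-responds to $\mu_s$.

**Incentives.** Consider the good types that have a gauge. Their payoff vectors are almost surely covered by countably many neighborhoods from Lemma 2.6(a), and in each cell their coordinates have a density. After discarding probability at most $\epsilon$, we can split them into finitely many *pieces* of positive probability. Each piece lies in one cell and one neighborhood, and the conditional density of $\xi$ on it is at most some $M<\infty$.

Neither $M$ nor $K_1$ depends on $K$. Since $d-1>\log_2d$, all large $K$ satisfy
$$(d-1)(K-K_1)\ge K\log_2d+\log_2M+\kappa .$$
So Proposition 3.2 applies to $F$ conditioned on each piece.

By part (a), the outcome on each piece is within $O(\epsilon)$ of $\bar\varphi$. By part (b) and the truthfulness of $\bar\varphi$, any deviation gains the sender at most $O(\epsilon)$ on each piece. By part (c) and the obedience of $\varphi_s$, a receiver of type $s$ in a piece gains at most $2\Delta_s+O(\epsilon)$.

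Good types labeled $\bot$ play their dominant action whatever the sender does. All remaining types have total probability at most $2\epsilon$. Averaging over types completes the proof. ∎

### 3.5 Noisy Oracles and Uncertain Budgets

The proof uses the sender's budget only to count the values of $I$. The guarantees therefore survive if a deviating sender can ask arbitrary partition queries with at most $d$ parts. They also survive if her budget exceeds the one the receiver expects by any fixed factor below $(d-1)/\log_2d$. The same slack absorbs noise.

**Corollary 3.7.** *Suppose that each answer is independently replaced, with probability $\eta<1$, by a uniformly random action. Theorem 3.1 still holds if $(d-1)(1-H(\eta/2))>\log_2d$, where $H$ is the binary entropy function.*

*Proof.* We use the following result of Burnashev and Zigangirov (1974). Suppose threshold comparisons are flipped independently with probability $\beta<1/2$, and let $R<1-H(\beta)$. Then $K$ adaptive comparisons locate any point of $[0,1]$ to within $2^{-RK}$, with failure probability tending to zero uniformly in the point.

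The sender repeats the $K_1$ initial queries until plurality vote identifies the cell with probability $1-\epsilon$. This takes a number $K_2$ of queries that does not depend on $K$. During the measurement she replaces answers outside $\{a^-,a^+\}$ by coin flips, so that $\beta=\eta/2$.

Choose $R<1-H(\eta/2)$ with $(d-1)R>\log_2d$, and run Algorithm 1 with $\lfloor R(K-K_2)\rfloor$ in place of $K$. Condition (1) holds with $K'=K$ once $K$ is large. Failures add $O(\epsilon)$ to parts (a) and (c) of Proposition 3.2. Part (b) is unchanged, since a sender with an exact oracle could simulate the noise. ∎

With enough states, this covers a simulator that is only slightly better than chance.

## 4 Almost-Known Receivers

Let $\mathcal G$ be a game with a full-support prior on $d\ge3$ states and a single receiver type. Assume that its payoff vectors are in general position and that no action is optimal for the receiver in every state. In the perturbed game $\mathcal G^\delta$, the receiver's utility is $(1-\delta)u_R+\delta\zeta$. His type $\zeta\in[0,1]^{\Omega\times\mathcal A}$ is independent of the state and has any fixed bounded density. The *outcome* of a strategy profile is the law of the action given the state.

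### 4.1 An Exact Characterization

**Theorem 4.1.** *There are constants $\delta_0>0$ and $C$, depending on $\mathcal G$ and the law of $\zeta$, such that the following hold.*

*(a) Let $0<\delta<\delta_0$ and $K\ge\mathrm{poly}(d,n,1/\epsilon)+3d\log_2(1/\delta)+C$. Every $\varphi\in\mathrm{Med}(\mathcal G)$ is within $\epsilon$, in each state, of the outcome of an $(\epsilon+2\delta)$-equilibrium of $\mathcal G^\delta$ with $K$ queries.*

*(b) For arbitrary budgets, every limit of $\epsilon$-equilibrium outcomes of $\mathcal G^\delta$ as $\epsilon,\delta\to0$ lies in $\mathrm{Med}(\mathcal G)$.*

*Proof.* (a) For small $\delta$, all types lie in the neighborhood given by Lemma 2.6. The vector $z=z_s^{a^+}-z_s^{a^-}$ is bounded, and its density is at most a constant times $\delta^{-d}$. Change variables to $(\langle x_0,z\rangle,\xi)$ and integrate out the first variable. This bounds the density of $\xi$ by $M=C'\delta^{-d}$, for a constant $C'$.

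Since $d-1-\log_2d>1/3$, condition (1) holds with $K'=K$ once $K\ge3(\log_2M+\kappa)$. Apply Proposition 3.2 with $\epsilon$ scaled down by a constant. The perturbation changes the receiver's utilities by at most $\delta$, so it adds at most $2\delta$ to his gain from deviating.

(b) Let $\psi$ be an $\epsilon$-equilibrium outcome. The type is independent of the state, so in state $\omega$ the sender obtains $\psi(\cdot\mid\theta)$ by behaving as in state $\theta$. The receiver can apply any map to his final action. Thus in $\mathcal G$, neither player gains more than $\epsilon+2\delta$ in expectation by lying to $\psi$ or disobeying it. These inequalities pass to the limit. ∎

The sender's best limiting outcome is therefore found by maximizing a linear function over $\mathrm{Med}(\mathcal G)$. Algorithm 1 turns the solution into querying and messaging strategies.

### 4.2 A Finite Budget Can Beat Full Knowledge

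**Theorem 4.2.** *For every $\eta\in(0,1/4)$ there is a game $\mathcal G$ as above, with three states and three actions, such that the following hold.*

*(a) For $\delta$ and $K$ as in Theorem 4.1(a), some $(\epsilon+2\delta)$-equilibrium of $\mathcal G^\delta$ gives the sender at least $1-4\eta-\epsilon$.*

*(b) Suppose that, in place of querying, the sender observes a fixed function of the type, such as nothing or the type itself. For an alternating conversation of any finite length, every $\epsilon$-equilibrium of $\mathcal G^\delta$ gives her at most $\eta+2(\epsilon+\delta)/\eta^2$.*

*Proof.* A founder faces an investor. One state is good and has probability $x_0=\frac12-\eta^2$. The other two are bad and equally likely. The utilities are:

| | pass | invest | take over |
|---|---|---|---|
| Sender, any state | $\eta$ | $1$ | $0$ |
| Receiver, good state | $0$ | $1/2$ | $2/3$ |
| Receiver, bad state | $1$ | $1/2$ | $0$ |

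Each action is uniquely optimal at some belief. So the three payoff vectors are not collinear, and no action is always optimal.

(a) Let $r=x_0/(1-x_0)$ and $\pi=\eta/(1-r+\eta r)\le1$. After a good report, the mediator recommends investing with probability $\pi$ and a takeover otherwise. After a bad report, it recommends investing with probability $r\pi$ and passing otherwise.

The recommendations to pass, invest and take over induce posteriors $0$, $\frac12$ and $1$ on the good state, so the mediator is obedient. Every report gives the sender $\pi$, so it is truthful. Since $1-r\le4\eta^2$, we have $\pi\ge1-4\eta$. Now apply Theorem 4.1(a).

(b) First take any strategy profile for a conversation in the unperturbed game $\mathcal G$. Let $\epsilon_S$ and $\epsilon_R$ be the suprema of the players' gains from deviating. Write the receiver's strategy in behavioral form, and regard his action as a last public move.

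After $t$ moves, let $x_t$ be the probability of the good state given the public history. Let $v_t$ be the supremum of the sender's continuation payoffs against the receiver's strategy, which does not depend on the state.

- At a receiver move, $x_{t+1}=x_t$ and $\mathbb E_t[v_{t+1}]=v_t$.
- At a sender move, $\mathbb E_t[x_{t+1}]=x_t$ and $v_{t+1}\le v_t$.

The expected decreases of $v_t$ at sender moves sum to $\epsilon_S$. Define
$$\Phi_t=(v_t-\eta)_+\,(\tfrac12-x_t)_+ .$$
By Jensen's inequality, $\mathbb E\Phi_t$ does not decrease at receiver moves. At sender moves it decreases by at most $\mathbb E[v_t-v_{t+1}]$.

At the end, $\Phi\le\mathbf 1\{\text{invest}\}\,(\frac12-x)_+$. The expectation of this bound is the receiver's gain from passing instead of investing whenever $x<\frac12$, which is at most $\epsilon_R$. Hence $(v_0-\eta)\eta^2\le\Phi_0\le\epsilon_S+\epsilon_R$. The sender therefore earns at most $\eta+(\epsilon_S+\epsilon_R)/\eta^2$.

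Now take an $\epsilon$-equilibrium of $\mathcal G^\delta$ and condition on the sender's observation, which both players know. The rest of the type acts as private randomness for the receiver, so we obtain a strategy profile in $\mathcal G$. Averaged over the observation, $\epsilon_S\le\epsilon$ and $\epsilon_R\le\epsilon+2\delta$. ∎

## 5 Conclusions and Future Research

For a sender who can commit, a simulator is a source of information, and its budget is a handicap. For a sender who cannot, a budgeted simulator supplies the power of a trusted mediator. That can be worth far more than complete knowledge of the receiver.

Several questions remain. Our equilibria are approximate Bayes–Nash equilibria, and we do not know whether exact or sequential equilibria reach the same outcomes. The construction needs three states, and we leave the case of two states open. It also needs the queries to end before the conversation begins. Finally, although individual answers may be noisy, the simulator must match the receiver's type to $\mathrm{poly}(1/\epsilon)$ digits. It would be useful to know how much mediation survives when the simulator has a small persistent bias.

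## A Technical Appendix

### A.1 Proof of Lemma 3.5

Call a frequency $h$ with $0<|h|\le N^4$ *resonant* if some $r^h\in\mathbb Z^q$ satisfies $\|hNt-r^h\|_\infty\le N^{-9}$. For resonant $h$ and $h'$,
$$\|h'r^h-hr^{h'}\|_\infty\le2N^{-5}<1 .$$
So $r^h/h$ is the same rational vector for all resonant $h$. Write it as $\alpha/g$, where $g$ is its least common denominator. Then $g$ divides every resonant $h$. If no frequency is resonant, take $\alpha=0$.

Suppose $\langle\alpha,\bar c-\bar c'\rangle\equiv0\pmod N$. We have
$$\mathbb E\exp(2\pi ihX_{\bar c})=\exp(2\pi ih\langle\bar c,t\rangle)\cdot\mathbb E\exp(2\pi ihe)\cdot\prod_j\mathbb E\exp(2\pi ihNk_jt_j).$$
We compare this coefficient with the one for $\bar c'$, for each $h\ne0$.

- If $|h|>N^4$, the middle factor has modulus at most $2N/|h|$. The squared differences over all such $h$ sum to $O(N^{-2})$.
- If $|h|\le N^4$ and $h$ is not resonant, some $hNt_j$ is more than $N^{-9}$ from every integer. Summing the geometric series bounds the corresponding factor by $N^9/(2N^{12})$. The difference is at most $N^{-3}$.
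- If $h$ is resonant, then $h\langle\bar c-\bar c',t\rangle$ is within $qN^{-9}$ of the integer $(h/g)\langle\alpha,\bar c-\bar c'\rangle/N$. The difference is at most $2\pi qN^{-9}\le N^{-3}$.

The last two cases cover $2N^4$ frequencies and contribute at most $2N^{-2}$ to the sum of squares. By Parseval's identity, the two densities are within $O(1/N)$ in $L^2$, and hence in $L^1$. ∎

### A.2 Proof of Lemma 3.6

Let $S$ be the support of $\alpha$. First suppose $|S|\ne1$, and condition on $\langle\alpha,c\rangle$. Let $c$ and $c'$ be independent draws from the conditional law. They agree on a given set $B$ of coordinates with probability $p^{-|B|}$, unless $\emptyset\ne S\subseteq B$. In that case the probability is $p^{1-|B|}$ and $|B|\ge2$. Either way, it is at most $p^{-|B|/2}$.

The likelihood ratio of the codebooks with respect to uniformly random ones is $\mathbb E_c\prod_j\big(n\,\mathbf 1\{C_j(c_j)=T_j\}\big)$. Its second moment under the uniform law is
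$$\mathbb E\,n^{|\{j:\,c_j=c'_j\}|}=\sum_B(n-1)^{|B|}\Pr[c_B=c'_B]\le\Big(1+\frac n{\sqrt p}\Big)^q\le1+\frac{2qn}{\sqrt p}.$$
By the Cauchy–Schwarz inequality, the codebooks are within $(qn/\sqrt p)^{1/2}$ of uniform. Any $j^*$ will do.

If $S=\{j^*\}$, the pair $(\langle\alpha,c\rangle,C_{j^*})$ depends on $T$ only through $T_{j^*}$, and it is independent of the other codebooks. Apply the first case to those codebooks, with $\alpha=0$. ∎

### A.3 Sender-Optimal Plans

Let $\varphi_s$ be the lexicographically first element of $\mathrm{Med}(s)$ that maximizes the sender's expected utility under $\mu_s$. This is a Borel function of $s$. On standard Borel spaces, a Borel function that is constant on the fibers of a Borel map factors measurably through that map. So it suffices to show that, outside a null set, the answers to rational queries determine $\varphi_s$.

With private utilities, $\mu_s$ is constant, and $\mathrm{Med}(s)$ depends only on the cones of queries at which each action is optimal. The quantity
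$$\max_{x\in\Delta(\Omega)}\ \min_{a'\ne a}\ \langle x,z_s^a-z_s^{a'}\rangle$$
strictly increases when a positive constant is added to $u_R(\cdot,s,a)$, so it is almost surely nonzero. Each cone is therefore either $\{0\}$ or full-dimensional. In the first case no query is answered by $a$. In the second, the cone is the closure of the set of rational queries answered by $a$.

With private beliefs, a type with no valid gauge has a single communication equilibrium, which recommends its dominant action. For any other type, Lemma 2.5 recovers $\xi$, and hence the direction of $z_s^{a^+}-z_s^{a^-}$. This direction determines $\mu_s$, because a generic common utility has nonzero payoff differences in every state. ∎
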